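# INSTANCE OPTIMAL COMPRESSED LEARNING OF ARBITRARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to select the important variables of an arbitrary function $f\in L_2([0,1]^d)$ from point samples. Let $\sigma_k$ be the distance from $f$ to the functions of $k$ variables. For all $a,b>1$ with $(a-1)(b-1)>1$, an adaptive randomised algorithm finds at most $ak$ variables that explain $f$ with squared error at most $b\sigma_k^2$, outside a set of prescribed small measure. It assumes neither sparsity nor smoothness and takes $\mathcal O(k\log^2k\log d)$ samples, which is optimal up to logarithmic factors in $k$. Unlike in linear compressed sensing, adaptivity is essential. A non-adaptive algorithm needs $\exp(\Omega(\sqrt{k/(ab)}))$ samples, and an algorithm with any fixed number of rounds needs $\exp(k^{\Omega(1)})$.

***Index Terms***— Variable selection, instance optimality, Shapley value, adaptive sampling, lower bounds

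## 1. INTRODUCTION

A model with many inputs is often governed by a few of them. Schnass and Vybíral [1] showed that $\mathcal O(k\log k\log d)$ random samples reveal these inputs if $f$ is smooth, depends on exactly $k$ variables, and has no active partial derivative that is small on average. In applications, however, the other variables are rarely completely inactive.

Linear compressed sensing meets this objection with *instance optimality* [2]: with high probability, $\mathcal O(k\log(d/k))$ measurements chosen in advance recover any given vector up to a constant times its best $k$-term error. We ask whether there is a similar theorem for functions.

For $J\subseteq[d]=\{1,\dots,d\}$, let $E_Jf$ be the conditional expectation of $f$ given $x_J$, and put

$$e(J)=\|f-E_Jf\|_2^2,\qquad \sigma_k^2=\min_{|I|\le k}e(I).\qquad(1)$$

Finitely many samples cannot detect what $f$ does on a tiny set. We therefore allow a set of measure $\eta$ to be discarded, and define

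$$e_\eta(J)=\inf_{g}\ \inf_{|G|\ge1-\eta}\int_G\big(f(x)-g(x_J)\big)^2dx.\qquad(2)$$

Discarding has little effect unless $f$ has heavy tails. In Section 3 we check that

$$e(J)\le e_\eta(J)+3\sqrt\eta\,\|f-E_Jf\|_4^2,\qquad(3)$$

and that $e(J)\le e_\eta(J)+4\eta$ if $|f|\le1$. For polynomials of bounded degree, the $L_4$ and $L_2$ norms are equivalent uniformly in $d$ [3], so $e(J)\le(1+\mathcal O(\sqrt\eta))e_\eta(J)$ for small $\eta$.

An *$(a,b,\eta)$-selector* is a randomised algorithm that knows $k$, samples an arbitrary $f\in L_2$, and with probability at least $1/2$ returns a set $J$ with

$$|J|\le ak\qquad\text{and}\qquad e_\eta(J)\le b\,\sigma_k^2.\qquad(4)$$

We construct selectors whose cost is nearly linear in $k$. We also prove that polynomial cost is impossible with a bounded number of sampling rounds.

We briefly review earlier work. Functions that are uniformly close to sparse ones are treated in [4], at a cost exponential in $k$. The methods of [5, 6] rely on smoothness and a structural model.

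The closest results concern testing whether a Boolean function is near a function of $k$ variables, called a junta. For exact juntas a nearly linear number of queries suffices [7]. For approximate juntas, $\mathrm{poly}(k)$ queries suffice if the number of variables may be relaxed [8, 9, 10]. In particular, [8] loses constant factors in both the distance and the number of variables.

Iyer, Tal and Whitmeyer [10] repeatedly draw a coordinate according to its normalised influence, which is the Shapley value of sensitivity analysis [11]. We use their selection rule. Our contribution is to carry it out at polylogarithmic cost per coordinate, for unbounded functions of continuous variables, and with a relative error guarantee.

Non-adaptive lower bounds for testing with exactly $k$ variables appear in [12, 13, 14], and an adaptive bound for small additive gaps appears in [15]. From [12, 13] we borrow the use of hidden control variables and matching moments. Our bounds allow arbitrary constants $a,b$ and several rounds. Hiding one layer per round is a familiar device, see [16], and the function $Q$ in Section 3.3 is a variant of the dual polynomial of [17].

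## 2. ALGORITHM

We first explain the idea. The algorithm of [1] scores every variable once and keeps the highest scores. With interactions this can mislead, because a single small term involving many variables contributes to all their scores.

Instead, freeze the set $J$ already selected and divide the variance of each remaining interaction equally among its unfrozen variables. These shares are the Shapley values. They add up to $e(J)$, and at most $\sigma_k^2$ of that total lies outside an optimal set $I$. While $e(J)>b\sigma_k^2$, a variable drawn in proportion to its share thus belongs to $I$ with probability at least $1-1/b$. On average this can continue for at most $kb/(b-1)<ak$ steps.

The difficulty is that detecting a share of relative size $1/k$ can take about $k$ samples. We therefore draw a uniform threshold $\theta$ *before* measuring, take about $1/\theta$ samples, and keep *all* variables whose scores exceed $\theta$. Each variable is then kept with probability nearly equal to its expected score, while the expected cost is only logarithmic.

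Now we give the details. Fix $b_0\in(1,b)$ with $(a-1)(b_0-1)>1$, and a small $\varepsilon>0$ depending only on $a,b$. Here and in Section 3.1, the positive constants $c,C$ depend only on $a,b$. Let $L\ge1$ be a confidence parameter, and set

$$m=\lceil1/\varepsilon\rceil,\quad \Lambda=\log\frac k\varepsilon,\quad \eta'=\frac{\varepsilon\eta}2,\quad v_*=\frac{\eta'}{24},\quad \theta_0=\frac{\varepsilon v_*}{k\Lambda},\quad \delta=\frac{\varepsilon v_*}{d\Lambda}.$$

The point $(x_J,w)$ takes its coordinates in $J$ from $x$ and the others from $w$. The points $x,w,w'$ are independent and uniform, and $x'=(x_J,w')$.

**Calibrating a set $J$.** Draw $N_0=\lceil C\eta^{-1}(L+\log k)\rceil$ copies of $\Delta=|f(x)-f(x_J,w)|$, and let $\rho$ be the $\lceil\eta'N_0/2\rceil$-th largest. If $\rho=0$, put $V=\hat V=0$. Otherwise define

$$F_w(x)=\operatorname{clip}\frac{f(x)-f(x_J,w)}\rho,\qquad v=\mathbb E\operatorname{Var}(F_w(x)\mid x_J,w),\qquad V=\rho^2v,$$

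where clip is the projection onto $[-1,1]$. Estimate $V$ by the mean $\hat V$ of $N_0$ fresh copies of $\rho^2(F_w(x)-F_w(x'))^2/2$.

**Probing a calibrated set $J$.** Draw $p$ with density $1/(p\Lambda)$ on $[\varepsilon/k,1]$, and declare each $i\notin J$ *live* independently with probability $p$. Draw uniform points $w,x^1,\dots,x^m$. For $\varphi\in[m]^d$, let $x^\varphi$ have $i$-th coordinate $x_i^{\varphi_i}$ if $i$ is live, and $x_i^1$ otherwise. For uniform $\varphi$, define

$$X_{i\ell}=\mathbb E_\varphi\big[F_w(x^\varphi)(m\mathbf 1_{\varphi_i=\ell}-1)\big],\qquad s_i=\frac1m\sum_{\ell=1}^mX_{i\ell}^2.\qquad(5)$$

Draw $\theta$ uniformly from $[\theta_0,1+\theta_0]$. Estimate the whole matrix $X$ by averaging over $\lceil C\theta^{-1}\log(d/\delta)\rceil$ independent vectors $\varphi$, and compute the corresponding scores $\hat s_i$. Return the live coordinates with $\hat s_i\ge\theta$.

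As in [1], a probe correlates samples with a random design and keeps the large rows of the resulting matrix.

**The selector.** A *run* starts by calibrating $J=\emptyset$. It then probes repeatedly, adds the returned coordinates to $J$, and recalibrates whenever $J$ grows. The run ends if $|J|>ak$, in which case this last set is not calibrated. It also ends if $\rho=0$, or if the next probe would take the total cost of its probes above

$$N_1=C\eta^{-1}k\log^2(k/\eta)\log(d/\eta).$$

Perform $\lceil CL\rceil$ independent runs, and output the calibrated set with the smallest $\hat V$.

To justify this procedure we must show that

1. $\hat V$ controls the error $e_\eta(J)$,
2. the expected scores are essentially Shapley values,
3. a run has a fair chance of making $V$ small before $J$ becomes too large.

These facts give our main result.

**Theorem 1** *Let $a,b>1$ with $(a-1)(b-1)>1$, and let $1\le k\le d$, $0<\eta\le1/2$ and $L\ge1$. For every $f\in L_2([0,1]^d)$, the algorithm returns a set satisfying* (4) *with probability at least $1-2e^{-L}$. The number of samples is at most*

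$$C\,\eta^{-1}kL\big(L+\log^2(k/\eta)\log(d/\eta)\big),\qquad(6)$$

*where $C$ depends only on $a$ and $b$.*

An algorithm works in $R$ *rounds* if it submits its points in $R$ batches, each depending only on its internal randomness and on the values from earlier batches. The algorithm of [1] and those of linear compressed sensing use one round. The next two theorems show that an efficient selector cannot do so. Their constants are absolute.

**Theorem 2** *There is $c>0$ with the following property. Let $a,b\ge1$, $ab\le ck$, $d\ge31ak$ and $\eta\le1/64$. Every one-round $(a,b,\eta)$-selector needs at least*

$$\tfrac12\exp\big(c\sqrt{k/(ab)}\big)$$

*samples, even if it only has to succeed on $\mathcal C^\infty$ functions.*

**Theorem 3** *There is $C>0$ with the following property. Let $a,b,R\ge1$, $d\ge100ak$ and $\eta\le1/C$, and suppose that*

$$T:=\big\lfloor k^{1/(2\cdot10^R)}\big\rfloor\ge CabR^2.$$

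*Every $(a,b,\eta)$-selector working in $R$ rounds needs more than $e^{T/10}$ samples.*

For fixed $a,b$ and small $\eta$, a selector with $\mathrm{poly}(k)$ samples therefore needs $\Omega(\log\log k)$ rounds.

## 3. PROOFS

We begin with (3). Given $g$ and $G$ as in (2), put $\psi=(f-g)\mathbf 1_G$. Outside an event of probability at most $2\eta$, both $x$ and $x'$ lie in $G$, and then $f(x)-f(x')=\psi(x)-\psi(x')$. Also $\frac12\mathbb E(\psi(x)-\psi(x'))^2\le\|\psi\|_2^2$. By Cauchy–Schwarz,

$$e(J)=\tfrac12\mathbb E(f(x)-f(x'))^2\le\|\psi\|_2^2+\tfrac12\sqrt{2\eta}\,\big(2\|f-E_Jf\|_4\big)^2.$$

This proves (3). If $|f|\le1$, the exceptional event contributes at most $4\eta$.

### 3.1. Proof of Theorem 1

Fix a set $I$ attaining the minimum in (1). Call a calibration *accurate* if

$$\mathbb P(\Delta>\rho)\le\eta',\qquad \mathbb P(\Delta\ge\rho)\ge\eta'/4,\qquad|\hat V-V|\le\varepsilon V.\qquad(7)$$

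**Lemma 1** *A calibration is accurate except with probability $Ce^{-c\eta N_0}$. If it is accurate, then $e_\eta(J)\le(1+\varepsilon)V$, and $v\ge v_*$ provided $\rho>0$.*

*Proof.* The first two conditions in (7) follow from Chernoff's bound at the upper $\eta'$- and $\eta'/4$-quantiles of $\Delta$. Assume that they hold and that $\rho>0$.

The values $f(x)$, $f(x')$ and $f(x_J,w)$ are exchangeable. With probability at least $\eta'/12$, they span an interval of length at least $\rho$ and the third lies between the other two. In that case $|F_w(x)-F_w(x')|\ge1$. Hence

$$v=\tfrac12\mathbb E(F_w(x)-F_w(x'))^2\ge v_*.$$

Chernoff's bound for variables in $[0,2]$ now gives the third condition.

For the error estimate, put

$$G_w=\{x:|f(x)-f(x_J,w)|\le\rho\},\qquad g_w=f(x_J,w)+\rho E_JF_w,$$

omitting the last term if $\rho=0$. On $G_w$ we have $f-g_w=\rho(F_w-E_JF_w)$, which is to be read as zero if $\rho=0$. Thus

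$$\mathbb E_w\int_{G_w}(f-g_w)^2\le V,\qquad \mathbb E_w|G_w^c|\le\eta'.$$

By Markov's inequality, the integral exceeds $(1+\varepsilon)V$ with probability at most $1/(1+\varepsilon)$, and $|G_w^c|$ exceeds $\eta$ with probability at most $\varepsilon/2$. These bounds sum to less than one, so some $w$ avoids both events. ∎

Suppose that $\rho>0$. For fixed $x_J$ and $w$, expand $F_w$ in the remaining variables in a product basis built from an orthonormal basis $\psi_0=1,\psi_1,\dots$ of $L_2[0,1]$. For $\emptyset\ne u\subseteq[d]\setminus J$, let $\mu(u)$ be the expected sum of the squared coefficients of the basis functions that involve exactly the variables in $u$.

Given $x_J$ and $w$, the value $F_w(x)$ is a $1/\rho$-Lipschitz function of $f(x)$. Therefore

$$\sum_u\mu(u)=v,\qquad\sum_{u\not\subseteq I}\mu(u)=\mathbb E\operatorname{Var}(F_w\mid x_{I\cup J},w)\le\frac{\sigma_k^2}{\rho^2}.\qquad(8)$$

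**Lemma 2** *The scores satisfy $0\le s_i\le1$ and*

$$\mathbb Es_i=\frac1\Lambda\sum_{u\ni i}\frac{\mu(u)}{|u|}\,\omega(|u|),$$

*where $0\le\omega(r)\le1$ for all $r\ge1$, and $\omega(r)\ge1-2\varepsilon$ for $1\le r\le k$.*

*Proof.* The score $s_i$ is the variance of $\mathbb E_\varphi[F_w(x^\varphi)\mid\varphi_i]$, so it lies in $[0,1]$. It vanishes unless $i$ is live.

Fix the live set, and write $\bar\psi^{(j)}=m^{-1}\sum_\ell\psi(x_j^\ell)$. The contribution of a product basis function to $X_{i\ell}$ is obtained by replacing its factor $\psi$ in coordinate $j$ by

- $\psi(x_i^\ell)-\bar\psi^{(i)}$ if $j=i$,
- $\bar\psi^{(j)}$ if $j\ne i$ is live,
- $\psi(x_j^1)$ otherwise.

Each replacement takes distinct basis functions to orthogonal random variables. For nonconstant $\psi$, the three second moments are $1-1/m$, $1/m$ and $1$. For $\psi=1$ they are $0$, $1$ and $1$. Put $p'=p(1-1/m)$. Averaging over the live set gives

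$$\mathbb E[s_i\mid p]=\sum_{u\ni i}\mu(u)\,p'(1-p')^{|u|-1}.$$

Integrating against $dp/(p\Lambda)$ gives the formula with

$$\omega(r)=\Big(1-\frac\varepsilon k\Big(1-\frac1m\Big)\Big)^r-m^{-r}.$$

The stated bounds follow from Bernoulli's inequality. ∎

**Lemma 3** *If $\varepsilon$ is small enough, there is $\kappa<a-1$, depending only on $a,b$, with the following property. Suppose that $J$ is accurately calibrated and $V>b_0\sigma_k^2$. Let $n_{\rm in}$ and $n_{\rm out}$ count the coordinates that a probe returns inside and outside $I$. Then*

$$\mathbb En_{\rm in}\ge cv_*/\Lambda,\qquad\mathbb En_{\rm out}\le\kappa\,\mathbb En_{\rm in}.$$

*Proof.* The terms averaged in (5) are bounded by $m$. By Hoeffding's inequality, all entries of $X$ are estimated to within $\varepsilon\sqrt\theta$, except with probability $\delta$. In that case $|\sqrt{\hat s_i}-\sqrt{s_i}|\le\varepsilon\sqrt\theta$ for all $i$. Since $\theta$ is uniform and independent of $s_i$,

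$$\frac{\mathbb Es_i}{(1+\varepsilon)^2}-\theta_0-\delta\le\mathbb P(i\text{ is returned})\le\frac{\mathbb Es_i}{(1-\varepsilon)^2}+\delta.$$

By (8), the sets $u\not\subseteq I$ carry mass at most $v/b_0$. Only these sets contribute to scores outside $I$. The other sets have at most $k$ elements. Lemma 2 and $v\ge v_*$ now yield

$$\mathbb En_{\rm in}\ge\frac v\Lambda\left[\frac{(1-2\varepsilon)(1-1/b_0)}{(1+\varepsilon)^2}-2\varepsilon\right],\qquad \mathbb En_{\rm out}\le\frac v\Lambda\left[\frac1{b_0(1-\varepsilon)^2}+\varepsilon\right].$$

As $\varepsilon\to0$, the ratio of the second bracket to the first tends to $1/(b_0-1)<a-1$. ∎

Consider a run without its budget, and stop it at the first of the following events:

(i) $|J|>ak$;

(ii) a calibration is inaccurate;

(iii) an accurate calibration has $V\le b_0\sigma_k^2$.

Lemma 3 applies conditionally to every probe before this time, and the run can collect at most $k$ elements of $I$. Summing conditional expectations, it collects at most $\kappa k$ other elements on average, and makes at most $Ck\Lambda/v_*$ probes on average.

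Event (i) requires more than $(a-1)k$ elements outside $I$. Its probability is therefore at most $\kappa/(a-1)=:1-2q$, where $q>0$.

The cost of a probe depends only on its fresh threshold, and has mean at most $C\log(1/\theta_0)\log(d/\delta)$. The expected total cost of the probes is thus at most $qN_1$ if the constant in $N_1$ is large. Hence, with probability at least $q$, the run reaches (ii) or (iii) within its budget. Among $\lceil L/q\rceil$ runs, at least one does so with probability at least $1-e^{-L}$.

There are at most $CkL$ calibrations. By Lemma 1 and the choice of $N_0$, all of them are accurate with probability at least $1-e^{-L}$. When both events occur, some calibrated set has $V\le b_0\sigma_k^2$. The output $J$ minimises $\hat V$, so for small $\varepsilon$,

$$e_\eta(J)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,b_0\sigma_k^2\le b\sigma_k^2.$$

The total cost is at most $CLN_1+CkLN_0$, which gives (6). ∎

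### 3.2. Proof of Theorem 2

In both lower bounds we construct a random function on which the algorithm fails with probability greater than $1/2$. We may assume that its output always satisfies $|J|\le ak$. The symbols $\gamma,\gamma_i,\gamma_u$ denote independent standard normal variables. We use the following classical result.

**Proposition 1 (A. A. Markov)** *Every real polynomial $P$ of degree at most $t$ satisfies $|P'(1)|\le t^2\max_{[-1,1]}|P|$.*

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[-1,1]$, of total variation at most one, with

$$\int y^r\,d\nu(y)=r/t^2\qquad(r=0,\dots,t).\qquad(9)$$

Put $s=\lfloor k/2\rfloor$, $M=\lceil60a\rceil$ and $\beta=s/(2t^2)$, where the integer $t\ge1$ is chosen below.

Let $H^\pm$ be centred Gaussian fields on $\{-1,1\}^s$ whose covariance at Hamming distance $r$ is $\int y^rd\nu^\pm$. These covariances are mixtures of tensor powers of positive semidefinite $2\times2$ matrices, so the fields exist. Their variances are at most one. Define the *signal* and the *decoy* by

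$$U(z)=\sqrt{\beta/s}\,\sum_{i=1}^s\gamma_iz_i+H^+(z),\qquad U_0(z)=\sqrt\beta\,\gamma_0+H^-(z).$$

The linear part of $U$ has covariance $\beta-r/t^2$. By (9), the covariances of $U$ and $U_0$ agree at all distances $r\le t$.

Choose disjoint sets $S_0,\dots,S_M\subseteq[d]$ of size $s$, an index $j^*\in[M]$ and a shift $\zeta\in[0,1]$, all uniformly at random. Put $z_i=\operatorname{sgn}\sin(2\pi(x_i+\zeta))$. Let $f$ be the sum of a signal in the variables $z_{S_{j^*}}$ and of decoys in $z_{S_j}$ for $j\in[M]\setminus\{j^*\}$. All these fields are independent, and they are drawn afresh for each value of $z_{S_0}$. Define $f_0$ in the same way, with decoys in all $M$ blocks.

*The algorithm misses the signal.* Fix its $n\le2^{t/2}/2$ sample points and the shift. Two given points agree on the bits in $S_0$ but differ in more than $t$ bits of $S_{j^*}$ with probability at most $2^{-t-1}$. Indeed, conditionally on $S_0\cup S_{j^*}$, all their differing bits in this union must fall into one specified random half.

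Thus, except with probability $1/16$, no such pair exists. The samples of $f$ and $f_0$ then have the same covariance matrix, and hence the same law.

On input $f_0$, the output $J$ and the blocks are independent of $j^*$. At most $2ak/s\le6a$ blocks have more than half of their elements in $J$. Consequently, on input $f$,

$$|S_{j^*}\setminus J|\ge s/2\qquad(10)$$

except with probability $1/10+1/16$.

*Missing the signal is costly.* Let $H$ be the sum of all the terms $H^\pm$ in $f$. Then $f-H$ depends on at most $k$ variables, and $\mathbb E\|H\|_2^2\le M$. Except with probability $1/10$,

$$\sigma_k^2\le\|H\|_2^2\le10M.\qquad(11)$$

Call a value of $z_{S_0}$ *good* if fewer than $s/4$ of its signal coefficients satisfy $|\gamma_i|<1/100$. We have $\mathbb P(|\gamma|<1/100)\le0.008$. By two applications of Markov's inequality, at least half of the values are good, except with probability $0.064$. With probability greater than $1/2$, this holds together with (10) and (11).

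Fix all coordinates outside $S_{j^*}\setminus J$, with $z_{S_0}$ good. Up to a constant, $f-H$ is now a Rademacher sum with standard deviation at least $\sqrt\beta/200$. By symmetry and the Paley–Zygmund inequality, it differs from any given constant by at least $\sqrt\beta/400$ with probability at least $3/32$.

For every $g$, therefore, $|f-H-g(x_J)|\ge\sqrt\beta/400$ on a set of measure at least $3/64$. After discarding measure $\eta\le1/64$, we obtain

$$\sqrt{e_\eta(J)}\ge\sqrt\beta/2300-\sqrt{10M}.$$

Hence $e_\eta(J)>b\sigma_k^2$ if $\beta\ge C_0ab$, for an absolute constant $C_0$. The choice $t=\lfloor\sqrt{s/(2C_0ab)}\rfloor$ proves the sample bound.

Finally, convolve the periodic function $f$ with a smooth bump. As its width tends to zero, the samples are unchanged with probability tending to one, and the $L_2$ perturbation tends to zero. Both $\sqrt{e_\eta(J)}$ and $\sigma_k$ are 1-Lipschitz in $f\in L_2$. The failure probability thus remains above $1/2$ for a sufficiently narrow bump. ∎

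### 3.3. Proof of Theorem 3

We hide $R+1$ layers of variables so that each becomes visible only once the preceding one is known. Throughout, $T$ is larger than a suitable absolute constant.

Put $D=\lfloor100ak\rfloor$, $\xi=1/T$ and $\alpha=1/(200a(R+1))\ge1/T$. Independently assign each $i\in[D]$ to one of the layers $S_1,\dots,S_{R+1}$, with probability $\alpha$ each, or to no layer. Set

$$r_{R+1}=T^2,\qquad r_j=r_{j+1}^{10}\quad(2\le j\le R),\qquad r_1=D,\qquad\lambda_j=r_j/D.$$

The definition of $T$ gives $r_1\ge r_2^{10}$.

**Kernels.** A *kernel* is a function of $B\subseteq[D]$, which we expand as

$$K(B)=\sum_{u\subseteq[D]}\hat K(u)(-1)^{|u\cap B|}.$$

Products of kernels correspond to convolutions of their spectra $\hat K$. Let $z_i=\pm1$ according to whether $x_i\ge1/2$ or not. If $\hat K\ge0$, the random function

$$f(x)=\sum_u\sqrt{\hat K(u)}\,\gamma_u\prod_{i\in u}z_i\qquad(12)$$

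has covariance $K(B)$ at two points whose bits differ exactly on $B$.

Call $\exp(-\sum_{i\in B}t_i)$ an *elementary kernel* with *rates* $t_i\ge0$. Its spectrum is the law of a random set that contains each $i$ independently with probability $(1-e^{-t_i})/2$.

For $y\ge0$ define

$$Q(y)=\binom{2T}T^{-1}\sum_{\ell=-T}^T(-1)^\ell\binom{2T}{T+\ell}e^{-\ell^2y}=\binom{2T}T^{-1}\mathbb E\big(2-2\cos(\sqrt{2y}\,\gamma)\big)^T.$$

The first expression shows that $Q(y)=1+\sum_{\ell=1}^Tc_\ell e^{-\ell^2y}$ with $|c_\ell|\le2$. The second, with $2-2\cos t\le t^2$, gives $0\le Q(y)\le T!\,y^T$. In particular,

$$e^{-y/2}Q(y/T^2)\le T!\Big(\frac2{eT}\Big)^T\le e^{-T}\qquad(y\ge0).\qquad(13)$$

Now define

$$\Gamma_j(B)=e^{-\lambda_j|B\cap S_j|},\qquad h_{j\ell}(B)=e^{-\ell^2\alpha\lambda_j|B|/T^2},\qquad Q_j(B)=Q(\alpha\lambda_j|B|/T^2).$$

Starting from $A_{R+1}=\Gamma_{R+1}$, put for $j=R,\dots,1$

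$$W_j=\sum_{\ell=1}^Th_{j\ell}\big[T^{-2}+(1-\xi)c_\ell(A_{j+1}-1)\big],\qquad A_j=\Gamma_j\big[(1-\xi)A_{j+1}+W_j\big].\qquad(14)$$

Then $A_j(\emptyset)=1$ and $W_j(\emptyset)=\xi$. Moreover, $A_j$ is an affine function of $A_{j+1}$ with slope $(1-\xi)\Gamma_jQ_j$. By induction, $A_j$ is a linear combination of elementary kernels with rates at most $4\lambda_j$. The absolute values of its coefficients sum to at most $(6T)^{R+1-j}\le r_j$.

**Lemma 4** *The negative part of $\hat W_j$ has mass at most $e^{-T}$.*

*Proof.* Write $r=r_{j+1}\ge T^2$ and $A_{j+1}-1=\sum_\chi a_\chi(\chi-1)$, where the $\chi$ are elementary and $\sum|a_\chi|\le r$. Fix $h=h_{j\ell}$ and $\chi$. Their spectra are product measures, with inclusion probabilities $p$ and $q_i$ satisfying

$$\frac12\ge p\ge\frac{\alpha\lambda_j}{4T^2}\ge\frac{4r^8}D,\qquad q_i\le\frac{2r}D.$$

The density of $\widehat{h\chi}$ with respect to $\hat h$ is

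$$Z=\prod_{i=1}^D(1+Y_i),\qquad Y_i=\frac{q_i(1-2p)(\mathbf 1_{i\in u}-p)}{p(1-p)}.$$

Put $\tau=r^3$. Under $\hat h$ the $Y_i$ are independent and centred, with $|Y_i|\le q_i/p\le1/\tau$ and $\sum\mathbb EY_i^2\le\sum q_i^2/p\le\tau^{-2}$. Taylor's formula gives

$$(1+y)^{\pm\tau}\le1\pm\tau y+12\tau^2y^2\qquad(|y|\le1/\tau).$$

Therefore $\mathbb EZ^{\pm\tau}\le e^{12}$. With $\delta_0=1/(2r^2)$, this yields

$$\mathbb E(|Z-1|-\delta_0)_+\le e^{12}\big[(1+\delta_0)^{1-\tau}+(1-\delta_0)^\tau\big]\le e^{-r/3}.$$

The spectrum of $h(\chi-1)$ is $\hat h\,(Z-1)$. Since $2r\delta_0\le T^{-2}$, the term $T^{-2}h$ in (14) absorbs all deviations of $Z$ from one up to size $\delta_0$. The remaining negative mass is at most $2Tre^{-r/3}\le e^{-T}$. ∎

Let $W_j^+$ be the kernel whose spectrum is the positive part of $\hat W_j$. Our random function is (12), with

$$K=(1-\xi)^R\,\Gamma_1\cdots\Gamma_{R+1}+\sum_{j=1}^R(1-\xi)^{j-1}\Gamma_1\cdots\Gamma_jW_j^++\xi\mathbf 1_{B=\emptyset}.\qquad(15)$$

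Every term has a nonnegative spectrum. By (14) and Lemma 4, $K$ differs from $A_1+\xi\mathbf 1_{B=\emptyset}$ by at most $Re^{-T}$.

**One layer per round.** For $1\le j\le R$, construct $K_j$ in the same way, but start the recursion (14) from $A_{j+1}=1$. This kernel depends only on $S_1,\dots,S_j$, and Lemma 4 applies to its construction as well.

For the original kernels we have $|A_{j+1}|\le2$ by Lemma 4, and $0\le Q_i\le3T$. Multiplying the slopes in (14) therefore gives

$$|K-K_j|\le2Re^{-T}+3(3T)^R\,\Gamma_1\cdots\Gamma_j\,Q_j.$$

Given $S_1,\dots,S_{j-1}$, each remaining coordinate lies in $S_j$ independently with probability at least $\alpha$. The conditional mean of $(\Gamma_1\cdots\Gamma_j)(B)$ is thus at most $e^{-\alpha\lambda_j|B|/2}$. By (13) and $T\ge CR^2$, every $B$ satisfies

$$\mathbb E\big[\,|K(B)-K_j(B)|\ \big|\ S_1,\dots,S_{j-1}\big]\le e^{-T/2}.\qquad(16)$$

Suppose that the algorithm uses $n\le e^{T/10}$ samples. By storing answers and adding dummy queries, we may assume that each round asks for exactly $n$ new vertices of $\{-1,1\}^D$. Put $N=Rn$.

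Let $P_j$ be the joint law of the layers, the algorithm's random seed and the answers in the first $j$ rounds. Let $P_j'$ be the same law with $K_j$ in place of $K$, and put $P'_0=P_0$. We claim that the total variation distances $\delta_j$ between these laws satisfy

$$\delta_j\le\delta_{j-1}+2TN^2e^{-T/4}.\qquad(17)$$

The queries of the first $j$ rounds are determined by the seed and the answers in the first $j-1$ rounds. Under $P'_{j-1}$, they are independent of the later layers given $S_1,\dots,S_{j-1}$. Let $\mathcal G$ be the event that $|K-K_j|\le e^{-T/4}$ for every pair of these queries. By (16) and a union bound,

$$P_j(\mathcal G^c)\le\delta_{j-1}+N^2e^{-T/4}.$$

Fix the layers and the seed. Multiplying conditional densities shows that the density of an answer vector $y$ is the Gaussian density for the points queried along $y$. Denote the two covariance matrices by $\Sigma,\Sigma'$. The last term of (15) makes both at least $\xi\,\mathrm{Id}$. On $\mathcal G$, each is therefore at most $1+NTe^{-T/4}$ times the other in the positive semidefinite order. Hence

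$$\log\frac{dP_j}{dP_j'}\le\tfrac12NTe^{-T/4}\big(N+y^\top\Sigma^{-1}y\big)\qquad\text{on }\mathcal G.$$

Under $P_j$, the quadratic form is the sum of the squared standardised prediction errors, so its mean is at most $N$. Since $\delta_j=\mathbb E_{P_j}(1-dP'_j/dP_j)_+$ and $1-t\le\log(1/t)$, we obtain (17). In particular, $\delta_R\le1/100$.

**The error.** By Chernoff's bound, with probability at least $0.99$ all layers have between $\alpha D/2$ and $2\alpha D$ elements. Their union $I$ then has at most $k$ elements.

Under $P_R'$, the output $J$ is independent of $S_{R+1}$ given the other layers, so $\mathbb E|J\cap S_{R+1}|\le1.01\,\alpha ak$. We apply Markov's inequality and pass to $P_R$. With probability at least $0.9$, the size bounds hold and

$$|S_{R+1}\setminus J|\ge\alpha D/4.$$

Let $\pi$ be the spectrum of $\Gamma_1\cdots\Gamma_{R+1}$. It is a probability measure on the subsets of $I$. On the event just described,

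$$\max_u\pi(u)\le0.7^{|S_1|},\qquad\sum_{u\subseteq J}\pi(u)\le(1-\lambda_{R+1}/4)^{\alpha D/4}\le e^{-T/16}.$$

By (15), $\hat K\ge\pi/2$ and $K(\emptyset)\le2$, and the sets $u\not\subseteq I$ carry mass at most $3R/T$ under $\hat K$. For layers of the stated sizes, the inequalities of Chebyshev and Markov show that, with conditional probability at least $0.9$,

$$\sum_u\pi(u)\gamma_u^2\ge\frac34,\qquad\sum_u\pi(u)\gamma_u^4\le100,\qquad\|f\|_4^4\le400,\qquad e(I)\le\frac{100R}T.$$

All these events hold together with probability at least $0.8$. By Cauchy–Schwarz, we then have

$$e(J)\ge\frac12\sum_{u\not\subseteq J}\pi(u)\gamma_u^2\ge\frac12\Big(\frac34-10e^{-T/32}\Big)\ge\frac14.$$

Now (3) gives $e_\eta(J)\ge1/4-240\sqrt\eta\ge1/8$, whereas $b\sigma_k^2\le100bR/T<1/8$. The algorithm fails. ∎

## 4. CONCLUSION

Variable selection at nearly the cost of compressed sensing is possible for every square integrable function. For fixed $a,b,\eta$ and $L$, the bound (6) exceeds that of [1] by one factor $\log k$. The algorithm performs $\mathcal O(d)$ operations per sample and involves no small step size.

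If $f$ is exactly sparse and continuously differentiable, the proof gives $f=g(x_J)$ almost everywhere on a set of measure at least $1-\eta$. The derivatives $\partial_if$ with $i\notin J$ vanish almost everywhere on that set. Thus $J$ contains every active coordinate once $\eta<\min_{i\in I}\|\partial_if\|_1/\|\partial_if\|_\infty$. A ratio of this kind also governs the constants in [1].

The dependence on $k$ and $d$ cannot be improved much. Consider $f=\prod_{i\in I}z_i$ with $|I|=k$ and $z_i$ as in (12). Here $\sigma_k=0$, and for $\eta<1/2$ condition (4) forces $I\subseteq J$. Each sample gives one bit, and one output contains at most a fraction $(ak/d)^k$ of the possible sets $I$. Every selector therefore needs at least $k\log_2(d/(ak))-1$ samples.

Theorem 2 also shows what can be expected from ranking the variables once. Suppose that the total sensitivity indices $e([d]\setminus\{i\})$ were known, and that $J$ consisted of the $k$ largest. Every index outside an optimal set is at most $\sigma_k^2$, and hence so is every index outside $J$. This gives $e(J)\le(k+1)\sigma_k^2$. By Theorem 2, a one-round selector with $\mathrm{poly}(k)$ samples has $ab=\Omega(k/\log^2k)$, so it can improve on this guarantee by at most logarithmic factors.

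Three questions remain open. We do not know whether the factor $\log^2k$ in (6) is needed, or how many rounds beyond $\Omega(\log\log k)$ are required. Nor have we shown that $(a-1)(b-1)>1$ is necessary for efficient, fully adaptive selection. In particular, our results do not decide whether exactly $k$ variables and a constant $b$ can be achieved with $\mathrm{poly}(k)\log d$ samples.
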